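# Polynomial Observability: Minimax Rates for Non-smooth Linear Prediction from Arbitrary Linear-Gaussian Sensors in Fixed Sensed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a heterogeneous crowdsensing network, each record is seen through its own noisy linear map. We determine how accurately a linear predictor can be trained under a non-smooth loss from any finite collection of such observations. Records are i.i.d., with $M$ bounded sensed features, $Q$ bounded and exactly known context features, and a known label. The maps and Gaussian noise covariances are known, fixed in advance, and otherwise arbitrary. We define numbers $N_1\ge N_2\ge\cdots$ that measure how well the sensors detect homogeneous polynomials of each degree. The usual observability condition is $N_1>0$. Let $m$ be the first $k$ with $N_k\le k^2$. For the absolute and hinge losses and large $Q$, the minimax excess risk lies between $c/(M^4m)$ and $C\sqrt M/m$. The upper bound holds for every convex 1-Lipschitz loss and every $Q$. For fixed $M$ and $Q\ge2$, the same numbers determine the risk up to a logarithm. The results are statistical, and we make no claim of computational efficiency.**

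## I. Introduction

A crowdsensing network learns from data that none of its terminals sees in full. Phones and vehicles carry different sensors, each reporting a few noisy measurements. The models to be trained, such as support vector machines and median regressions, often have non-smooth losses.

Fu, Ma, Kong, Liang and Wang [1] brought these features together in FINE. Their terminals first complete a record by consensus and repeated observation, as in [2], and then minimize a non-smooth loss by dual averaging [3]. Completion succeeds when the observation matrices satisfy $\sum_k H_k^TH_k\succ0$.

That analysis concerns one record, which the network may observe indefinitely. Training a predictor takes many records, each seen briefly by whichever terminals are present. Most of them can never be completed. This leaves open the basic question behind FINE: *given the observations that a crowd actually makes, how accurately can it learn?*

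Two difficulties arise. 1) A non-smooth risk depends on moments of all orders, so no rank condition decides whether it can be minimized. 2) The answer is very sensitive to the sensors. With $n$ records the error may decay like $n^{-1/2}$, like another power of $n$, like $1/\ln n$, or not at all. Existing rate analyses treat one sensing mechanism at a time.

We give one formula that covers all these cases, for linear predictors, bounded i.i.d. records and known linear-Gaussian sensors. Our contributions are the following.

- We introduce the *observability profile* $(N_k)$ and its index $m$. For the absolute and hinge losses, with sufficiently many context features, the minimax excess risk is $1/m$ up to factors polynomial in the sensed dimension $M$. This holds for every design and sample size, with no logarithmic loss (Theorem 1).
- With a fixed number $Q\ge2$ of context features, the risk is $\max_k 1/(k\sqrt{1+N_k})$, up to dimension factors and one logarithm (Theorem 2).
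- We identify the role of record completion. Let $\delta$ be the smallest accuracy such that, along every direction, $\delta^{-2}$ records can be linearly completed to within $\delta$. Then $1/m$ lies between constant multiples of $\delta/\ln(4n)$ and $\delta$, and both ends occur (Theorem 3).

Section II gives the model and Section III the algorithms. Section IV states the theorems, and Section V proves the two main ones. Section VI evaluates five designs. Section VII reviews earlier work, and Section VIII concludes.

## II. System Model and Problem Formulation

### A. System Model

Let $\mathbb B_p$ be the Euclidean unit ball of $\mathbb R^p$. Records $(x_i,c_i,y_i)$, $1\le i\le n$, are drawn i.i.d. from an unknown law $P$. The *context* $c_i\in\mathbb B_Q$, for example features of place and time, and the label $y_i$ are observed exactly. The *sensed vector* $x_i\in\mathbb B_M$ is observed only through

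$$o_i=H_ix_i+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,S_i).\tag{1}$$

The noises are independent of each other and of the records. The *design* $(H_i,S_i)_{i\le n}$ is fixed and known. The matrices may have any number of rows and any rank, and $S_i=0$ is allowed. If several terminals read one record, their readings are stacked in (1).

### B. Problem Formulation

The loss $\ell(z,y)$ is convex and 1-Lipschitz in $z\in\mathbb R$. For $w=(\theta,\beta)\in\mathbb B_M\times\mathbb B_Q$, put

$$F(w)=\mathbb E\big[\ell(\langle\theta,x\rangle+\langle\beta,c\rangle,y)-\ell(0,y)\big].$$

The minimax excess risk of the design is

$$\mathcal R_Q=\inf_{\hat w}\sup_P\Big(\mathbb EF(\hat w)-\min_wF(w)\Big).$$

Here $\hat w\in\mathbb B_M\times\mathbb B_Q$ is any randomized function of all the observations. A lower bound on $\mathcal R_Q$ therefore applies to every distributed protocol on every graph.

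### C. Algorithm Design Insights

*1) Synthesis of the loss.* We approximate the loss by a polynomial. Its even and odd parts are then homogeneous polynomials in the direction of $\theta$. Their values in an unobserved direction are signed combinations of their values in observed directions. Each record contributes its share of this combination and is never completed.

*2) The converse.* If no combination has small weights, some homogeneous polynomial is large in one direction and small on the sensors. We insert it into the Fourier transform of a perturbation of $P$. The perturbation moves the optimal predictor, yet the sensors barely detect it.

## III. Algorithms

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the total variation norm of a signed measure. In bounds, $c$ and $C$ denote positive absolute constants. A *form* is a real homogeneous polynomial on $\mathbb R^M$, and $\|q\|=\max_{\mathbb B_M}|q|$. The *view* of record $i$ at degree $k$ is the compact, possibly degenerate ellipsoid

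$$E_{i,k}=\{H_i^Ta:\ |H_i^Ta|^2+k\,a^TS_ia\le1\}.\tag{2}$$

For a noiseless sensor this is the unit ball of the row space of $H_i$.

### A. Local Loss Synthesis

**Algorithm 1.** The input is $\theta=ru$ with $0\le r\le1$ and $|u|=1$, an integer $s\ge1$, and a polynomial $g$ of degree at most $s$.

1. For $k\in\{4s,4s+1\}$, choose finitely supported signed measures $\lambda_{i,k}$ on $E_{i,k}\setminus\{0\}$. They minimize $\sum_i\|\lambda_{i,k}\|_1^2$ subject to
$$q(u)=\sum_i\int q\,d\lambda_{i,k}\quad\text{for all forms $q$ of degree }k.\tag{3}$$
2. Write each support point as $\xi=H_i^Ta$, with $a$ as in (2). With $\mathsf G$ an auxiliary standard normal variable, put
$$W_\xi=\big(\langle a,o_i\rangle+\mathrm i\sqrt{a^TS_ia}\;\mathsf G\big)/|\xi|.$$
3. For record $i$, return the real polynomial
$$(\mathcal A_ig)(b)=\sum_{k}\int|\xi|^k\,\mathbb E_{\mathsf G}\frac{g(b+rW_\xi)+(-1)^kg(b-rW_\xi)}2\,d\lambda_{i,k}(\xi).$$

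Step 1 uses no data. Steps 2 and 3 use only the reading $o_i$.

### B. Randomized Aggregate Minimization

Let $g_{y,s}$ be the Jackson polynomial of degree at most $s$ for $\ell(\cdot,y)-\ell(0,y)$ (Appendix A).

**Algorithm 2.** The input is a degree $s$ and a threshold $\Delta>0$.

1. Fix a finite $1/s$-net of $\mathbb B_M$. Let $f_i^\theta=\mathcal A_ig_{y_i,s}$, computed at the net point nearest to $\theta$.
2. Let $U_i^\theta$ be the maximum of $|f_i^\theta|$ and $|(f_i^\theta)'|$ over $[-1,1]$.
3. Form $\hat F(\theta,\beta)=\sum_i\mathbf 1\{U_i^\theta\le\Delta\}\,f_i^\theta(\langle\beta,c_i\rangle)$.
4. Draw $\hat\theta\in\mathbb B_M$ with density proportional to $\exp(-\min_\beta\hat F(\theta,\beta)/\Delta)$. Return $\hat\theta$ and a minimizer $\hat\beta$ of $\hat F(\hat\theta,\cdot)$.

As in FINE, the objective is a sum of local terms, which a connected network can add along a spanning tree.

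## IV. Main Properties

### A. The Observability Profile

**Definition 1.** For a form $q$ of degree $k\ge1$, let $\|q\|_{(i)}=\max_{E_{i,k}}|q|$. The *observability profile* and *index* of the design are

$$N_k=\min_{\deg q=k,\ \|q\|=1}\ \sum_{i=1}^n\|q\|_{(i)}^2,\qquad m=\min\{k\ge1:N_k\le k^2\}.$$

One may read $N_k$ as the effective number of records at resolution $1/k$. Since $N_k\le n$, we have $m\le\lceil\sqrt n\rceil$. The profile is nonincreasing: multiply $q$ by $\langle u,\cdot\rangle$, where $u$ maximizes $|q|$, and use $E_{i,k+1}\subseteq E_{i,k}$.

**Remark.** At degree one,

$$N_1=\lambda_{\min}\Big(\sum_iH_i^T(H_iH_i^T+S_i)^+H_i\Big).$$

Thus $N_1>0$ is the rank condition of [1, Definition 1], applied to these matrices.

### B. Minimax Rates

The upper bounds below hold for every convex 1-Lipschitz loss and every $Q\ge0$. The lower bounds hold for the absolute loss $|z-y|$ and the hinge loss $(1-yz)_+$, even when all labels equal $1$.

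**Theorem 1.** *For every design,*

$$\frac{c}{M^4\,m}\ \le\ \mathcal R_Q\ \le\ \frac{C\sqrt M}{m},$$

*where the lower bound requires $Q\ge CM^3m^2$.*

**Theorem 2.** *For every design, with $\omega=\max_{k\ge1}\dfrac1{k\sqrt{1+N_k}}$,*

$$cM^{-6}\,\omega\ \le\ \mathcal R_Q\ \le\ C\sqrt{M+Q}\;\omega\ln\frac2\omega,$$

*where the lower bound requires $Q\ge2$.*

In particular, fix $M$, $Q\ge2$ and either of the two losses. Along a sequence of designs, $\mathcal R_Q\to0$ if and only if $N_k\to\infty$ for every $k$.

### C. Comparison with Record Completion

For a unit vector $u$, let

$$\alpha_i(u)^2=\min_a\big(|H_i^Ta-u|^2+a^TS_ia\big).$$

This is the worst-case mean squared error of the best linear estimate of $\langle u,x_i\rangle$ from $o_i$. Put

$$n(h)=\min_{|u|=1}\#\{i:\alpha_i(u)\le h\},\qquad \delta=\inf\{h>0:n(h)\ge h^{-2}\}.$$

**Theorem 3.** *For every design,* $\dfrac1{4\delta}\le m\le\Big\lceil\dfrac{6\ln(4n)}\delta\Big\rceil$.

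The proof is in Appendix B. In the setting of Theorem 1 with $M$ fixed, no method improves on the completion accuracy $\delta$ by more than a factor $O(\ln n)$. Completion is needed only along one direction at a time, and different directions may use different records.

## V. Proof of Theorems

The four lemmas of this section are proved in Appendix C.

### A. Upper Bounds

**Lemma 1.** *If $N_{4s+1}>0$, Algorithm 1 is well defined. For all $x\in\mathbb B_M$ and $b\in\mathbb R$,*

$$\sum_i\mathbb E[(\mathcal A_ig)(b)\mid x_i=x]=g(\langle\theta,x\rangle+b).$$

*The maps $\mathcal A_i$ commute with differentiation. There are variables $L_i$, depending only on $o_i$, such that for all $g$ of degree at most $s$,*

$$\max_{[-1,1]}|\mathcal A_ig|\le L_i\max_{[-3,3]}|g|,\qquad \sum_i\mathbb EL_i^2\le 8/N_{4s+1}.$$

**Lemma 2.** *Let the triples $(f_i,U_i,c_i)$ be independent, with $c_i\in\mathbb B_Q$. Suppose $f_i$ is bounded by $U_i$ and $U_i$-Lipschitz on $[-1,1]$, and $\sum_i\mathbb EU_i^2\le\sigma^2$. Then*

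$$Z=\sup_{\beta\in\mathbb B_Q}\Big|\sum_i\mathbf 1\{U_i\le\Delta\}f_i(\langle\beta,c_i\rangle)-\sum_i\mathbb Ef_i(\langle\beta,c_i\rangle)\Big|$$

*satisfies $\ln\mathbb Ee^{2Z/\Delta}\le C(1+\sigma^2/\Delta^2)$.*

**Lemma 3.** *Let $\Theta\subset\mathbb R^p$ be a convex body, and let $F$ be convex and continuous on $\Theta\times\mathbb B_Q$. Suppose that $Z(\theta)=\sup_\beta|\hat F-F|(\theta,\beta)$ satisfies $\ln\mathbb Ee^{2Z(\theta)/\Delta}\le\Gamma$ for each $\theta$. Then step 4 of Algorithm 2, run on $\Theta$, has expected excess risk at most $3\Delta(\Gamma+p)$.*

*Proof of the upper bound in Theorem 1:* The excess risk never exceeds $4$, so assume $m\ge6$. Take $s=\lfloor(m-2)/4\rfloor$. Then $N_{4s+1}\ge N_{m-1}>(m-1)^2$.

Both $g_{y,s}$ and its derivative are bounded by $C$ on $[-3,3]$. Lemma 1 therefore gives $\sum_i\mathbb E(U_i^\theta)^2\le C/m^2$. Since the records are identically distributed, it also gives

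$$\Big|\sum_i\mathbb Ef_i^\theta(\langle\beta,c_i\rangle)-F(\theta,\beta)\Big|\le C/s.$$

By Lemmas 2 and 3, the expected excess risk is at most $C\big(1/s+1/(m^2\Delta)+M\Delta\big)$. Choose $\Delta=1/(m\sqrt M)$. ∎

*Proof of the upper bound in Theorem 2:* We may assume $\omega\le1/10$. For $k\le1/(2\omega)$ we have $1+N_k\ge(k\omega)^{-2}\ge4$, and so $N_k^{-1/2}\le2k\omega$.

Let $j^*$ be the largest integer with $4\cdot2^{j^*}+1\le1/(2\omega)$. With $g_{y,1/2}=0$, write

$$g_{y,2^{j^*}}=\sum_{j=0}^{j^*}\big(g_{y,2^j}-g_{y,2^{j-1}}\big).$$

The $j$-th term is bounded by $C2^{-j}$ on $[-3,3]$.

Fix $w=(\theta,\beta)$ and round $\theta$ to a finite $\omega$-net. Apply Algorithm 1 with $s=2^j$ to the $j$-th term, evaluate at $\langle\beta,c_i\rangle$, and sum over $j$. This gives independent numbers $f_i$ with $|\sum_i\mathbb Ef_i-F(w)|\le C\omega$. By Lemma 1 and Minkowski's inequality,

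$$\Big(\sum_i\mathbb Ef_i^2\Big)^{1/2}\le C\sum_{j\le j^*}2^{-j}N_{4\cdot2^j+1}^{-1/2}\le C\omega\ln\frac2\omega=:\sigma.$$

Apply Lemma 2 to the constant functions $f_i$, with $U_i=|f_i|$. Then apply Lemma 3 with all of $w$ as the sampled variable, $p=M+Q$ and $\Delta=\sigma/\sqrt{M+Q}$. ∎

### B. Lower Bounds

Fix a smooth nonzero function $\kappa_0\ge0$ supported in $[1,2]$, and let

$$\kappa(\zeta)=\int\kappa_0(t)(\cos t\zeta-\sin t\zeta)\,dt,\qquad \Xi(\zeta)=\int_{-\infty}^\zeta\kappa.$$

Then $\kappa$ is a Schwartz function whose Fourier transform is supported in $\{1\le|t|\le2\}$. Moreover $\int\kappa=0$, $\kappa(0)>0$ and $\Xi(0)=\int\kappa_0(t)\,dt/t>0$.

Put $d=M+1$ and $B=B_0d^3$. The absolute constant $B_0\ge6$ is chosen in Step 4, and the constants before that choice do not depend on it. The key lemma turns a form into one perturbation that is hidden from all the sensors at once.

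**Lemma 4.** *Let $q$ be a form of degree $k$ with $q(u)=\|q\|=1$, $|u|=1$, and let $T=B(4d+2)k$. There is a real function $\nu(x,\zeta)$ on $\mathbb B_M\times\mathbb R$, Schwartz in $\zeta$, such that with $\mu=\partial_\zeta\nu$:*

*(a)* $\int\nu(x,\zeta)\,dx=\kappa(\zeta)$.

*(b) Both $|\mu|$ and $|\nu|$ have mass at most $C$. Both give mass at most $CR^{-1/2}$ to $\{|\zeta|>R\}$ and at most $Ch^{1/2}$ to $\{|\zeta|\le h\}$.*

*(c) Let $\mathcal K_i$ be the channel $(x,\zeta)\mapsto(H_ix+\varepsilon_i,\ \langle u,x\rangle+\zeta/T)$. Then $\|\mathcal K_i\mu\|_1\le CB\|q\|_{(i)}^2$ for every $i$.*

*Proof of the lower bounds in Theorems 1 and 2:* With label $1$, both losses have the form

$$\ell(z)=1-z+K(z-1)_+,\qquad K\in\{1,2\}.$$

Write $\ell'$ for the right derivative. Fix $k$, and apply Lemma 4 to a form attaining $N_k$. By (a) and (b), $\|\kappa'\|_1\le\|\mu\|_1\le C$. For $0<\rho\le1/2$, define probability laws

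$$P^0=|\mu|/\|\mu\|_1,\qquad P^\pm=(|\mu|\pm\rho\mu)/\|\mu\|_1.$$

Since $|\mathcal K_i\mu|\le\mathcal K_i|\mu|$, part (c) gives

$$\chi^2(\mathcal K_iP^+\,\|\,\mathcal K_iP^-)\le8\rho^2\|\mathcal K_i\mu\|_1/\|\mu\|_1\le C\rho^2B\|q\|_{(i)}^2.\tag{4}$$

*Step 1: records.* We use $J\le T^2/4$ groups. Given $(x',\zeta)$, let $\bar v$ be $\langle u,x'\rangle+\zeta/T$ clipped to $[-2,2]$. A record of group $j$ is

$$x=(3u+x')/4,\qquad c=(1/2,\ -\bar v/3,\ e_j/2),$$

where $e_j$ is the $j$-th basis vector of $\mathbb R^J$. Both vectors have norm at most $1$. The observation of this record can be simulated from the output of $\mathcal K_i$, because $4o_i-3H_iu=H_ix'+4\varepsilon_i$.

For $r\in[0.9,1]$ and $\mathbf h\in[-1,1]^J$, consider the parameter

$$w(r,\mathbf h):\qquad\theta=ru,\quad\beta=\big(2-3r/2,\ 3r/4,\ \mathbf h/(2T)\big).$$

It is feasible, since $|\beta|^2\le0.88+1/16$. Its prediction on group $j$ is

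$$z=1+r(\langle u,x'\rangle-\bar v)/4+h_j/(4T).\tag{5}$$

For $|\zeta|\le T$ this equals $1+(h_j-r\zeta)/(4T)$.

Write the expected loss of group $j$ under $P^\pm$ as $G_j\pm D_j$, where $G_j$ is the expected loss under $P^0$. Integration by parts gives

$$D_j(w)=-\frac\rho{\|\mu\|_1}\iint\partial_\zeta[\ell(z)]\,\nu\,dx'\,d\zeta.$$

For every feasible $w$ we have $|\partial_\zeta z|\le1/(3T)$. Using (a), (b) and (5), we obtain

$$\sup_w|D_j(w)|\le\frac{C\rho}T,\qquad D_j(w(r,\mathbf h))=\frac{\rho Kr\,\Xi(h_j/r)}{4T\|\mu\|_1}+O(\rho T^{-3/2}).\tag{6}$$

*Step 2: a family of laws.* Let $w^0=w(1,\mathbf 0)$, with prediction $z^0$, and let $G=J^{-1}\sum_jG_j$. The vector $\gamma=\mathbb E[\ell'(z^0)(x,c)]$, computed under $P^0$ with a uniform group, is a subgradient of $G$ at $w^0$. Hence $\tilde G=G-\langle\gamma,\cdot\rangle$ is minimized at $w^0$.

Both blocks of $\gamma$ have norm at most $1$. The record $(x,c)=\gamma/2$ therefore has loss $1-\langle\gamma,w\rangle/2$ for every feasible $w$.

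For signs $\varsigma\in\{\pm1\}^J$, let $P_\varsigma$ produce this record with probability $2/3$. Otherwise it picks a uniform group $j$ and draws $(x',\zeta)$ from $P^{\varsigma_j}$. Up to an additive constant,

$$3F_\varsigma=\tilde G+\frac1J\sum_j\varsigma_jD_j.$$

Let $\varsigma$ be uniform, and reveal the group of each record to the learner. By (4), flipping one sign changes the law of the data by a Kullback–Leibler divergence of at most $C\rho^2BN_k/J$. Pinsker's inequality and (6) show that every learner satisfies

$$3\,\mathbb EF_\varsigma(\hat w)\ge\tilde G(w^0)-\frac{C\rho^2}T\sqrt{BN_k/J}.\tag{7}$$

*Step 3: a comparator.* We choose a parameter $w_\varsigma$ whose prediction on group $j$ is $z^0$ if $\varsigma_j=-1$, and an alternative $z^1$ if $\varsigma_j=1$. Let $D^0,D^1$ be the corresponding values of $D_j$. Then

$$3\,\mathbb EF_\varsigma(w_\varsigma)=\tilde G(w^0)-\tfrac12(D^0-D^1-\mathcal B),$$

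$$\mathcal B=\mathbb E_{P^0}\big[\ell(z^1)-\ell(z^0)-\ell'(z^0)(z^1-z^0)\big].$$

We show that in both theorems, for all large $B_0$,

$$D^0-D^1-\mathcal B\ge c\rho/T.\tag{8}$$

For Theorem 1, take $\rho=1/2$ and $r=1$. The alternative is $h_j=-h$, for a constant $h\in(0,1)$. The integrand of $\mathcal B$ is at most $h/(2T)$, and by (5) it vanishes unless $|\zeta|\le h$. So $\mathcal B\le Ch^{3/2}/T$. For small $h$, (6) gives $D^0-D^1\ge ch/T-CT^{-3/2}$. Fix $h$ small enough. Since $T\ge B_0$, (8) follows.

For Theorem 2, take $J=1$ and delete the last context coordinate, so that $Q=2$ suffices. The alternative is $w(0.9,0)$. By (5), $z^1-1=0.9(z^0-1)$, and hence $\mathcal B=0$. Now (8) follows from (6) and $\Xi(0)>0$.

*Step 4: parameters.* Combining (7) and (8),

$$\mathcal R_Q\ge\frac\rho T\Big(c-C\rho\sqrt{BN_k/J}\Big).$$

For Theorem 1, take $k=m$ and $J=\lceil C_1Bm^2\rceil$, with $C_1$ a large absolute constant. Fix $B_0\ge C_1$ large enough for (8). Then $J\le T^2/4$ and $\mathcal R_Q\ge c/T\ge c/(M^4m)$. The construction uses $J+2\le CM^3m^2$ context coordinates.

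For Theorem 2, take any $k$ and $\rho=c_1/\sqrt{B(1+N_k)}$, with $c_1$ small. This gives $\mathcal R_Q\ge cM^{-6}/(k\sqrt{1+N_k})$. ∎

## VI. Performance Evaluation

We evaluate five designs analytically. Throughout, the loss is absolute or hinge, and $Q$ is as large as Theorem 1 requires. Constants may depend on $M$, so $\mathcal R_Q\asymp1/m$.

### A. Unequal Noise Levels

If $H_i=I$ and $S_i=\sigma_i^2I$, each view is a ball, and

$$N_k=\sum_i(1+k\sigma_i^2)^{-k}.$$

The risk has order $n^{-1/2}$ when $\sigma_i=0$, and order $\ln\ln n/\ln n$ when $\sigma_i=1$. When $\sigma_i=i/n$, we have $N_k\asymp n/k$ for $k\le n$, so the order is $n^{-1/3}$.

### B. Finitely Many Sensor Types

Suppose each $H_i$ is one of $V$ matrices, each having a nonzero kernel vector $v_j$. The form $\prod_j\langle v_j,\cdot\rangle$ vanishes on every view. Hence $N_V=0$ and $\mathcal R_Q\ge c/V$ for all $n$, even if the rank condition holds.

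### C. The Best Low-Rank Design

Let every $H_i$ have rank at most $r<M$, with row space $V_i$. The best achievable risk has order

$$n^{-1/(M-r+2)}.$$

For the lower bound, fix an integer $j\ge2$. Let $q_u$ be the form of degree $M(j-1)$ that equals $(\sin j\phi/(j\sin\phi))^M$ on the unit sphere, where $\phi$ is the angle to $u$. Then

$$\|q_u\|=1,\qquad\|q_u\|_{(i)}\le\min\{1,(j\operatorname{dist}(u,V_i))^{-M}\}.$$

A uniform unit vector lies within $h\le1$ of a given $r$-dimensional subspace with probability of order $h^{M-r}$. Averaging over $u$ and using monotonicity gives $N_k\le Cnk^{-(M-r)}$, so $m\le Cn^{1/(M-r+2)}$.

For the upper bound, take noiseless sensors with independent uniform $r$-dimensional row spaces, and $h=Cn^{-1/(M-r+2)}$. A Chernoff bound over an $h/2$-net of the sphere gives $n(h)\ge h^{-2}$ with probability tending to one. Theorem 3 then applies.

### D. A Limited Range of Directions

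Let $M=2$, with $n$ noiseless rank-one sensors at equally spaced angles in $[0,\pi/2]$. Then $\delta\ge1/\sqrt2$, so $m\le C\ln n$.

Conversely, the sensors contain $\lfloor n/(k+1)\rfloor$ disjoint groups of $k+1$ equally spaced angles with gap at least $c/k$. Lagrange interpolation of a form of degree $k$ from one group has norm at most $C^k$. Hence $N_k\ge\lfloor n/(k+1)\rfloor C^{-2k}$ and $m\ge c\ln n$.

The risk has order $1/\ln n$. Thus the logarithm in Theorem 3 is necessary, while complete noiseless records attain the other end.

### E. A Budget of Repeated Readings

As in FINE, let the network read records repeatedly. Each reading has a matrix of operator norm at most $1$ and independent $\mathcal N(0,I)$ noise. Record $i$ receives $r_i$ readings, allocated in advance, with $\sum_ir_i=R$.

Its view lies in a ball of radius $(1+k/r_i)^{-1/2}$. Hence

$$N_k\le\sum_i(1+k/r_i)^{-k}\le R/k^2,$$

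and every allocation has risk at least $cR^{-1/4}$.

Now take $\lfloor\sqrt{R/M}\rfloor$ records and read each of their entries that many times. Then $\delta\le CR^{-1/4}$. So the optimal risk has order $R^{-1/4}$, and completing about $\sqrt R$ records attains it.

## VII. Related Work

FINE [1] combines consensus-based estimation [2] with distributed dual averaging [3]. We keep its linear observation model. We replace its single record by a sample from a population, and specialize to Gaussian noise and linear prediction.

Learning from a few attributes per example goes back to [4]. Cesa-Bianchi, Shalev-Shwartz and Shamir [5] and Hazan and Koren [6] use analytic losses or approximations, with a random number of queries per example. Bullins, Hazan and Koren [7] show that a hard limit on attributes can leave a positive error floor for the absolute and hinge losses. Theirs is the closest earlier lower bound. Recent work on missing covariates treats least squares with agent-specific features [8], logistic regression [9], and partial missingness [10]. To our knowledge, no earlier result gives matching finite-sample bounds for a non-smooth loss under every linear-Gaussian design.

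Homogeneous polynomials are known to govern whether projections determine a law [11]. Stability versions of the Cramér–Wold theorem are studied in [12], [13]. In tomography, ridge polynomials and the resolution attainable from finitely many views appear in [14], [15], and statistical rates in [16]. Hiding a measure by a differential operator whose symbol vanishes on the observed directions is a classical device of this literature. Lemma 4 makes it quantitative for approximate vanishing and for noise, simultaneously over all sensors.

Several other ingredients are borrowed. Polynomial approximation for non-smooth functionals comes from [17], [18], and the rate $\ln\ln n/\ln n$ is familiar from Gaussian deconvolution [19]. Cancelling noise with imaginary noise is due to Stefanski [20]. The duality behind (3) is that of optimal design [21]. Lemma 3 uses Catoni's localization idea [22], and Section V-B follows Assouad's method [23].

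For a single linear functional, [24], [25] express the minimax risk through a variational problem over pairs of laws. Our theorems concern optimization, and they reduce the answer to finite-dimensional quantities of the sensors alone.

## VIII. Conclusion

The rank condition used for record completion is the first term of a sequence that governs non-smooth linear prediction. For fixed sensed dimension and many context features, this sequence gives the order of the minimax absolute and hinge risks for every linear-Gaussian design. We have not optimized the powers of $M$ or proved lower bounds for $Q\le1$. Adaptive sensing and efficient computation also remain open.

## Appendix A

We use the following classical results.

**F.1** (Kellogg [26]). A form of degree $k$ satisfies $|\nabla q(\xi)|\le k\|q\|\,|\xi|^{k-1}$.

**F.2** (Jackson [27]). A 1-Lipschitz function $f$ on $[-4,4]$ has a polynomial approximation $g$ of degree at most $s$, linear in $f$, with $|g-f|\le C/s$. It is obtained by convolving $f(4\cos\phi)$ with the Jackson kernel. This preserves the Lipschitz constant in $\phi$, so $|g'|\le2$ on $[-3,3]$.

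**F.3** (Bernstein [27]). If $\deg g\le s$ and $|g|\le1$ on $[-1,1]$, then $|g|\le R^s$ on the ellipse with foci $\pm1$ and semi-axes $(R\pm R^{-1})/2$.

We also use symmetrization, Rademacher contraction and the bounded differences inequality [28], together with Pinsker's inequality and $\mathrm{KL}\le\chi^2$ [23].

## Appendix B

*Proof of Theorem 3:* Let $q$ have degree $k$, with $q(u)=\|q\|=1$. Suppose $\alpha=\alpha_i(u)\le1/(4k)$, attained at $a$. Put $\xi=H_i^Ta$ and $\rho^2=|\xi|^2+k\,a^TS_ia$.

Then $1-\alpha\le\rho\le1+9\alpha/8$. The point $\xi/\rho$ lies in $E_{i,k}$, and

$$|\xi/\rho-u|\le|1-\rho|+\alpha\le17/(32k).$$

By F.1, $\|q\|_{(i)}\ge1/3$. Hence $N_k\ge n(1/(4k))/9$. If $k<1/(4\delta)$, this is at least $16k^2/9>k^2$, which proves the lower bound on $m$.

For the upper bound, note that $0<\delta\le1$. Let $h=\delta/2$ and $k=\lceil3\ln(4n)/h\rceil$. Choose $u$ such that fewer than $h^{-2}$ records have $\alpha_i(u)\le h$. With $\sin\phi=h/2$ and $\mathsf T_k$ the Chebyshev polynomial, define the form

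$$q(\xi)=|\xi|^k\,\mathsf T_k\Big(\frac{\langle u,\xi\rangle}{|\xi|\cos\phi}\Big)\Big/\mathsf T_k\Big(\frac1{\cos\phi}\Big).$$

It has norm $1$. Suppose $\alpha_i(u)>h$, and let $0\ne\xi=H_i^Ta\in E_{i,k}$, with $a$ as in (2). There are two cases.

- The angle between $\xi$ and the line $\mathbb Ru$ is at least $\phi$. Then $|q(\xi)|\le1/\mathsf T_k(1/\cos\phi)\le2e^{-kh/2}$.
- The angle is smaller. Put $\tau^2=a^TS_ia/|\xi|^2$, and use $a\langle u,\xi\rangle/|\xi|^2$ in the definition of $\alpha_i(u)$. This gives $h^2<h^2/4+\tau^2$. Since $kh\ge1$, we get $|q(\xi)|^2\le(1+k\tau^2)^{-k}\le(1+3h/4)^{-k}\le e^{-kh/3}$.

Therefore $N_k\le h^{-2}+4ne^{-kh/3}\le h^{-2}+1\le k^2$. ∎

## Appendix C

### A. Proof of Lemma 1

Let $k\in\{4s,4s+1\}$. Every form of degree $k$ satisfies

$$|q(u)|\le N_k^{-1/2}\Big(\sum_i\|q\|_{(i)}^2\Big)^{1/2}.$$

Apply the Hahn–Banach theorem in the $\ell_2$-sum of the spaces $C(E_{i,k})$. It yields measures satisfying (3) with $\sum_i\|\lambda_{i,k}\|_1^2\le1/N_k$. By Carathéodory's theorem they may be finitely supported, and mass at $0$ may be removed.

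For a support point, put $\tau^2=a^TS_ia/|\xi|^2$. Then $W_\xi=\langle\xi,x\rangle/|\xi|+\tau\mathsf Z$, where $\mathsf Z$ has independent standard normal real and imaginary parts. By rotation invariance, $\mathbb E\mathsf Z^j=0$ for $j\ge1$. The integrand in $\mathcal A_ig$ therefore has conditional mean

$$\sum_{j\le s,\ j\equiv k\ (\mathrm{mod}\ 2)}\frac{g^{(j)}(b)\,r^j}{j!}\,\langle\xi,x\rangle^j\,|\xi|^{k-j}.$$

This is a form of degree $k$ in $\xi$. Applying (3) and adding the two parities gives $g(b+r\langle u,x\rangle)$. Commutation with differentiation is immediate from the definition.

Now let $|g|\le1$ on $[-3,3]$. We claim that

$$|g(z+v)|\le(1+|v|)^s\qquad(z\in[-2,2],\ v\in\mathbb C).\tag{9}$$

Write $(z+v)/3=a_1\cos\phi+\mathrm ia_2\sin\phi$, where $a_{1,2}=(R\pm R^{-1})/2$ and $R\ge1$. Then

$$|v|^2/9=(\cos\phi-a_1z/3)^2+a_2^2(1-z^2/9)\ge5(R-1)^2/36.$$

So $R\le1+|v|$, and F.3 gives (9).

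Next, $\mathbb E|\mathsf Z|^{2j}=2^jj!$ and $\binom{2s}{2j}\le\binom sj(2s)^j/j!$. Hence

$$\mathbb E(1+\tau|\mathsf Z|)^{2s}\le2\sum_j\binom{2s}{2j}\tau^{2j}2^jj!\le2(1+4s\tau^2)^s.$$

By (2), $|\xi|^{2k}\le(1+k\tau^2)^{-k}\le(1+4s\tau^2)^{-s}$.

Let $L_i$ be the supremum of $|\mathcal A_ig(b)|$ over such $g$ and $|b|\le1$. By (9) and Minkowski's inequality, $(\mathbb EL_i^2)^{1/2}\le\sqrt2\sum_k\|\lambda_{i,k}\|_1$. Squaring and summing over $i$ completes the proof. ∎

### B. Proof of Lemma 2

Truncation changes the mean of the sum by at most $\sum_i\mathbb E[U_i\mathbf 1\{U_i>\Delta\}]\le\sigma^2/\Delta$. By symmetrization, it remains to bound $\mathbb Ee^{4Z'/\Delta}$, where

$$Z'=\sup_\beta\Big|\sum_i\varsigma_i\mathbf 1\{U_i\le\Delta\}f_i(\langle\beta,c_i\rangle)\Big|$$

and the $\varsigma_i$ are independent uniform signs.

Let $V=\sum_iU_i^2\mathbf 1\{U_i\le\Delta\}$ and condition on the data. Separating the terms $f_i(0)$ and applying contraction gives $\mathbb E_\varsigma Z'\le3\sqrt V$. The bounded differences inequality then gives

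$$\ln\mathbb E_\varsigma e^{4Z'/\Delta}\le12\sqrt V/\Delta+8V/\Delta^2\le6+14V/\Delta^2.$$

The summands of $V/\Delta^2$ are independent and lie in $[0,1]$. Hence $\mathbb Ee^{14V/\Delta^2}\le\exp(e^{14}\sigma^2/\Delta^2)$. ∎

### C. Proof of Lemma 3

Subtract a constant from $F$ and $\hat F$ so that $\min F=0$. The function $G(\theta)=\min_\beta F(\theta,\beta)$ is convex, and it differs from $\min_\beta\hat F(\theta,\beta)$ by at most $Z(\theta)$. The returned point has risk at most $G(\hat\theta)+2Z(\hat\theta)$. Given the data, Jensen's inequality yields

$$\mathbb E_{\hat\theta}\frac{G+2Z}{2\Delta}\le\ln\int_\Theta e^{-G/(2\Delta)}e^{2Z/\Delta}-\ln\int_\Theta e^{-G/\Delta}e^{-Z/\Delta}.$$

Take expectations over the data and apply Jensen's inequality to each term. Since $\mathbb EZ(\theta)\le\Gamma\Delta/2$, the right side has mean at most

$$\frac{3\Gamma}2+\ln\frac{\int_\Theta e^{-G/(2\Delta)}}{\int_\Theta e^{-G/\Delta}}.$$

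If $G(\theta^*)=0$, then $G((\theta+\theta^*)/2)\le G(\theta)/2$. A change of variables bounds the ratio by $2^p$. ∎

### D. Proof of Lemma 4

*Construction.* Let $p=q^{4d+2}$, of degree $l=(4d+2)k$, so that $T=Bl$. Put $\Pi(v)=p(u+v)\,p(u-v)$. Since $|u+v|\,|u-v|\le1+|v|^2$, F.1 gives

$$\Pi(0)=1,\qquad|\Pi(v)|\le(1+|v|^2)^l,\qquad|\nabla\Pi(v)|\le2l(1+|v|^2)^l.\tag{10}$$

Let $\varphi(\eta)=\prod_{j\le M}\big(\sin(\sqrt3\eta_j)/(\sqrt3\eta_j)\big)^2$. It is the characteristic function of a law supported in the ball of radius $2\sqrt{3M}$. The inequality $\sin^{-2}t\ge t^{-2}+1/3$ gives $0\le\varphi(\eta)\le(1+|\eta|^2)^{-1}$.

Let $\psi_0$ be the uniform density on the ball of radius $1-1/d$, so that $\|\psi_0\|_2^2\le e/\operatorname{vol}(\mathbb B_M)$. With hats denoting Fourier transforms, define

$$\hat\psi(\eta)=\hat\psi_0(\eta)\,\varphi(\eta/T)^l\,\varphi(\eta/B)^d,\qquad\hat\nu(\eta,t)=\hat\kappa(t)\,\hat\psi(\eta)\,\Pi\Big(\frac\eta{Tt}\Big).$$

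The density $\psi$ is supported in $\mathbb B_M$, because $2\sqrt{3M}(1+d)/B\le1/d$. Since $\hat\kappa$ vanishes near $0$, the function $\nu$ is a finite sum of derivatives of $\psi$ multiplied by Schwartz functions of $\zeta$. So it is supported in $\mathbb B_M\times\mathbb R$. It is real because $\hat\nu(-\eta,-t)=\overline{\hat\nu(\eta,t)}$. Setting $\eta=0$ proves (a).

*Part (b).* On the support of $\hat\kappa$ we have $1\le|t|\le2$. By (10) and $2l|\eta|/T\le1+|\eta|^2/B^2$,

$$|\hat\nu|+|\partial_t\hat\nu|\le(2|\hat\kappa|+|\hat\kappa'|)\,|\hat\psi_0|.$$

The same bound holds for $\hat\mu$ up to a constant factor. Plancherel's theorem and the Cauchy–Schwarz inequality in $x$ give

$$\int(1+\zeta^2)\Big(\int|f|\,dx\Big)^2d\zeta\le C\operatorname{vol}(\mathbb B_M)\|\psi_0\|_2^2\le C\qquad(f=\mu,\nu).$$

The Cauchy–Schwarz inequality in $\zeta$ now proves (b).

*Part (c).* Write $\varrho=\|q\|_{(i)}^{4d+2}$. The Fourier transform of $\mathcal K_i\mu$ at frequency $(a,Tt)$ is $\hat\mu(\eta,t)e^{-\tau^2/2}$, where

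$$\eta=H_i^Ta+Ttu,\qquad\tau^2=a^TS_ia.$$

It vanishes unless $1\le|t|\le2$. In that range put $v=\eta/(Tt)$, so that $u-v=-H_i^Ta/(Tt)$. By (2) and homogeneity,

$$|p(u-v)|\le\varrho\,\big(|u-v|^2+k\tau^2/T^2\big)^{l/2}.$$

Multiply by $|p(u+v)|\le|u+v|^l$ and use the arithmetic–geometric mean inequality:

$$|\Pi(v)|\le\varrho\Big(1+|v|^2+\frac{k\tau^2}{2T^2}\Big)^l\le\varrho\,(1+|\eta|^2/T^2)^l\,e^{\tau^2/4}.$$

Since $B^2\ge4d$, the Fourier transform of $\mathcal K_i\mu$ is bounded by

$$C\varrho\,\Big(1+\frac{|\eta|^2+t^2+\tau^2}{B^2}\Big)^{-d}.\tag{11}$$

Write the channel as $W=\Lambda(x,\zeta)+\varepsilon'$, with $\Lambda$ linear and $\varepsilon'\sim\mathcal N(0,S')$. After a linear change of coordinates on the range of $\Lambda\Lambda^T+S'$, we may assume $\Lambda\Lambda^T+S'=I$. The component of $W$ orthogonal to the range of $\Lambda$ is then independent noise, and discarding it preserves total variation. So we may take $W\in\mathbb R^{d'}$ with $d'\le d$.

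In these coordinates a frequency $\mathbf z$ has $(\eta,t)=\Lambda^T\mathbf z$ and $\tau^2=\mathbf z^TS'\mathbf z$. Therefore $|\eta|^2+t^2+\tau^2=|\mathbf z|^2$, and (11) is at most $C\varrho\prod_{j\le d'}(1+z_j^2/B^2)^{-1}$. By Fourier inversion, $\mathcal K_i\mu$ has a density bounded by $C\varrho(B/2)^{d'}$.

Let $R\ge B$. The cube $[-R,R]^{d'}$ contributes at most $C\varrho(BR)^d$ to $\|\mathcal K_i\mu\|_1$. For its complement, use $|W|\le1+|\zeta|+|\varepsilon'|$, part (b) and $\mathbb E|\varepsilon'|^2\le d$. The contribution is at most $C(R^{-1/2}+d/R^2)\le CR^{-1/2}$. Thus

$$\|\mathcal K_i\mu\|_1\le C\varrho(BR)^d+CR^{-1/2}.$$

If $\varrho=0$, let $R\to\infty$. Otherwise put $X=\|q\|_{(i)}^{-2}$, so that $\varrho=X^{-2d-1}$. If $X\ge B$, the choice $R=X^2/B$ gives the bound $C(1+\sqrt B)/X$. If $X<B$, then $\|\mathcal K_i\mu\|_1\le\|\mu\|_1\le CB/X$. ∎
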